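# Necessary and sufficient conditions for the convergence of a residual iterative scheme for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual algorithm of La Cruz and Raydan is known to solve $Ax=b$ when the symmetric part $A_s$ of $A$ is definite. We let the algorithm continue when a Rayleigh quotient vanishes exactly. For every admissible choice of its parameters, we then determine all nonsingular matrices for which it converges from every initial guess and under every admissible backtracking rule. If $A_s$ is semidefinite and singular, this happens exactly when $A$ has a finite hypocoercivity index $m$ and the line search tolerances satisfy $\sup_k k^{1/(2m-1)}\sum_{j\ge k}\sqrt{\eta_j}=\infty$. If $A_s$ is indefinite, it happens exactly when a linear matrix inequality in one scalar unknown, involving the smallest backtracking factor, is feasible. For symmetric indefinite matrices this means that the factor is at least $1/2$. In the singular semidefinite case with finite index, we also prove rates of convergence for suitable polynomial tolerances and for small relative tolerances, the latter with a sharp exponent.

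**Keywords:** Linear systems, Richardson's method, nonmonotone line search, hypocoercivity index, saddle point systems, indefinite matrices.

## 1 Introduction

Consider the linear system
$$Ax=b, \tag{1}$$
where $A\in\mathbb R^{n\times n}$ is nonsingular, and write $A_s=(A+A^T)/2$.

La Cruz and Raydan [9] proposed for (1) a scheme, called RA1, that moves along plus or minus the residual $r_k=b-Ax_k$. Its trial steplength is that of Barzilai and Borwein [3]. The step is shortened by factors in $[\sigma_{min},\sigma_{max}]$ until a nonmonotone test with summable tolerances $\eta_k$ is passed, as in [8, 11]. The main theorem of [9] states that $r_k^TAr_k\to0$, which gives $r_k\to0$ when $A_s$ is definite. The journal version [10] is devoted to that case.

For related line search methods, Grapiglia and Chorobura [6] bound the cost of reaching approximate stationarity, and obtain logarithmic complexity under strong monotonicity, which for (1) is again definiteness. Meli, Morini, Porcelli and Sgattoni [12] give sufficient conditions for the residual to vanish, also with an indefinite symmetric part, in terms of quantities produced by the iteration. Other authors obtain stronger guarantees by using further search directions [4, 16]. The iteration without line search is analyzed in [5] for nonsymmetric systems of order two, and its sharp rate for symmetric positive definite matrices is found in [17]. To our knowledge, the class of matrices on which RA1 is guaranteed to converge has not been determined.

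In this work we determine that class, in exact arithmetic, for every choice of the parameters. The guarantee refers to all initial guesses and all admissible backtracking choices, and we let the scheme continue when $r_k^TAr_k=0$. Besides the definite matrices, the class can contain two further families, each governed by a different parameter.

When $A_s$ is semidefinite and singular, as in saddle point problems, the decay of $\eta_k$ is decisive. The threshold depends on the hypocoercivity index, which Achleitner, Arnold and Carlen [1] related to the short time behavior of $e^{-tA}$ (see [2] for discretizations with a fixed step). When $A_s$ is indefinite, the tolerances are irrelevant and $\sigma_{min}$ is decisive. The condition then involves the form $r^TA^2r$, whose role in the non-stagnation of GMRES was studied by Simoncini and Szyld [14].

In Section 2 we prove this characterization (Theorem 2.1) and rates for the semidefinite case (Theorem 2.2). In Section 3 we apply the results to some families of matrices.

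## 2 General algorithm and convergence

All norms are Euclidean. We fix $\alpha_0>0$, $\gamma\in(0,1)$, $0<\sigma_{min}<\sigma_{max}<1$, a sign $s_{-1}\in\{-1,1\}$, and tolerances satisfying
$$\eta_k>0,\qquad \sum_{k=0}^\infty\eta_k<\infty. \tag{2}$$

**Algorithm 2.1.** *RA1 of [9], with continuation*

Given $x_0\in\mathbb R^n$, set $r_0=b-Ax_0$ and $k=0$.

- **Step 1.** If $r_k=0$, stop.
- **Step 2.** Set $\beta_k=r_k^TAr_k/\|r_k\|^2$.
- **Step 3.** If $\beta_k\ne0$, set $s_k=\operatorname{sgn}\beta_k$ and $\alpha_{k+1}=|\beta_k|$. Otherwise set $s_k=s_{k-1}$ and $\alpha_{k+1}=\alpha_k$.
- **Step 4.** Set $\lambda\leftarrow1$.
- **Step 5.** If $\|r_k-s_k(\lambda/\alpha_k)Ar_k\|^2\le\|r_k\|^2+\eta_k-\gamma\lambda^2\|r_k\|^2$, go to Step 7.
- **Step 6.** Multiply $\lambda$ by any factor in $[\sigma_{min},\sigma_{max}]$ and return to Step 5.
- **Step 7.** Set $\lambda_k=\lambda$, $t_k=s_k\lambda_k/\alpha_k$, $x_{k+1}=x_k+t_kr_k$ and $r_{k+1}=r_k-t_kAr_k$. Increase $k$ by one and return to Step 1.

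A *run* is a sequence produced from some $x_0$ with some choices in Step 6. It *converges* if it stops at Step 1 or $r_k\to0$. Otherwise it *stalls*.

**Remark 2.1.** RA1 stops unsuccessfully if $\beta_k=0$, and coincides with Algorithm 2.1 until then. Our convergence results therefore apply to every run of RA1 that avoids this exact breakdown, and every stalled run is also a failure of RA1.

**Remark 2.2.** Multiplying the residuals by $R>0$ and the tolerances by $R^2$ does not change the steps $t_k$. Replacing $(A,b,s_{-1})$ by $(-A,-b,-s_{-1})$ does not change the iterates, so a semidefinite $A_s$ may be assumed to satisfy $A_s\succeq0$.

We use the quadratic forms
$$q(r)=r^TAr,\quad a(r)=\|Ar\|^2,\quad p(r)=a(r)+r^TA^2r=2(Ar)^TA_sr,\quad e(r)=q(Ar).$$
They satisfy
$$\|r-tAr\|^2=\|r\|^2-2tq(r)+t^2a(r),\qquad q(r-tAr)=q(r)-tp(r)+t^2e(r). \tag{3}$$
A subscript $k$ on these forms denotes evaluation at $r_k$. We also set
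$$\delta_k=\frac{\eta_k}{\|r_k\|^2},\qquad D_k=a_k+\gamma\alpha_k^2\|r_k\|^2,\qquad L_k=\frac{|q_k|+\sqrt{q_k^2+D_k\eta_k}}{D_k}. \tag{4}$$

The letters $c,C$ denote positive constants that may change from line to line. They depend on $A,\alpha_0,\gamma,\sigma_{min},\sigma_{max}$. When a particular run, vector or tolerance sequence has been fixed they may depend on it too, but never on $k$.

We begin by describing the steps that the line search can take. An interval of acceptable steps like the one in (a) appears in [12, Theorem 4.3].

**Proposition 2.1.** *The following hold for any positive tolerances, with constants independent of the tolerances and of the run.*

*(a) Either $\lambda_k=1$ and $|t_k|=1/\alpha_k\le L_k$, or $\sigma_{min}L_k<|t_k|\le L_k$. Moreover,*
$$c\min\{1,|\beta_k|+\sqrt{\delta_k}\}\le|t_k|\le L_k\le C(|\beta_k|+\sqrt{\delta_k}). \tag{5}$$

*(b) There is $\lambda_*\in(0,1)$ such that, if $\alpha_kL_k\le\lambda_*$, every number in $(\sigma_{min}L_k,L_k]$ equals $|t_k|$ for suitable choices in Step 6.*

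*(c) For each $\varepsilon\in(0,1)$ there are $\phi,\bar\delta>0$ such that, if $k\ge1$, $|\beta_k|\ge\varepsilon$ and $\delta_{k-1},\delta_k\le\bar\delta$, then $\|r_{k+1}\|^2\le(1-\phi)\|r_k\|^2$.*

*Proof.* (a) With $u=\lambda/\alpha_k$, the test in Step 5 reads $D_ku^2-2|q_k|u\le\eta_k$, that is, $u\le L_k$. This gives the alternative. Since $\alpha_k\le\max\{\alpha_0,\|A\|\}$ and $A$ is nonsingular, $c\|r_k\|^2\le D_k\le C\|r_k\|^2$, and (5) follows.

(b) For large $j$, consecutive intervals $[\sigma_{min}^j,\sigma_{max}^j]$ overlap. Hence, for some $\lambda'\in(0,1)$, every number in $(0,\lambda']$ is a product of admissible factors. Put $\lambda_*=\sigma_{min}\lambda'$. Given $u\in(\sigma_{min}L_k,L_k]$, choose factors whose product is $\alpha_ku/\sigma_{min}$. This trial and all earlier ones are rejected. One more factor $\sigma_{min}$ gives the accepted step $u$.

(c) The Rayleigh quotient is bounded, homogeneous of degree zero, and Lipschitz near the unit sphere. Thus $|\beta_k-\beta_{k-1}|\le C|t_{k-1}|$. By (5) and $|\beta_{k-1}|\le\alpha_k$, we get $|\beta_k|\le C(\alpha_k+\sqrt{\delta_{k-1}})$. For small $\bar\delta$ this gives $\alpha_k\ge c\varepsilon$, so $\lambda_k=\alpha_k|t_k|\ge c\varepsilon^2$. Step 5 then yields $\|r_{k+1}\|^2\le(1+\bar\delta-c\varepsilon^4)\|r_k\|^2$, and it suffices to decrease $\bar\delta$. $\square$

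The next proposition contains the conclusion of [9, Theorem 2.1], which is our starting point.

**Proposition 2.2.** *If a run stalls, then $\|r_k\|$ has a positive limit, $\beta_k\to0$, $t_k\to0$, and for large $k$*
$$|t_k|>\sigma_{min}L_k\ge c(|q_k|+\sqrt{\eta_k}). \tag{6}$$

*Proof.* The sequence $\|r_k\|^2+\sum_{j\ge k}\eta_j$ is nonincreasing. So $\|r_k\|$ has a limit, which is positive because the run stalls. Hence $\delta_k\to0$ and $\|r_{k+1}\|/\|r_k\|\to1$. Proposition 2.1(c) gives $\beta_k\to0$, and (5) gives $t_k\to0$. Since $\alpha_k$ is bounded, $\lambda_k<1$ for large $k$, and (6) follows. $\square$

We first treat a semidefinite $A_s$. For $z\ne0$ define
$$d(z)=\inf\{i\ge0:A_sA^iz\ne0\},\qquad m=\sup_{z\ne0}d(z).$$
By the Cayley–Hamilton theorem, $d(z)$ is either infinite or at most $n-1$, so the supremum is attained. Equivalently, $m$ is the least integer for which $\sum_{i=0}^m(A^T)^iA_sA^i$ is definite. This is the *hypocoercivity index* [1, Lemma 2.4]. It vanishes exactly when $A_s$ is definite.

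As in [1], $m=\infty$ exactly when $A$ has an eigenvalue on the imaginary axis. Indeed, if $Av=\xi v$, then $v^*A_sv=(\operatorname{Re}\xi)\|v\|^2$, so $\operatorname{Re}\xi=0$ if and only if $A_sv=0$. Such an eigenvector exists if and only if $\ker A_s$ contains a nonzero $A$-invariant subspace, that is, if and only if $m=\infty$.

Two facts will be used when $A_s\succeq0$ and $m<\infty$. First, $t_k>0$ for $k\ge m$. This is because $r_0,\dots,r_m$ span the same space as $r_0,\dots,A^mr_0$, so one of $\beta_0,\dots,\beta_m$ is positive. Second, all eigenvalues of $A$ have positive real part, so Lyapunov's theorem gives $P\succ0$ with $A^TP+PA=I$. Consequently
$$r_{k+1}^TPr_{k+1}\le r_k^TPr_k-(t_k-Ct_k^2)\|r_k\|^2. \tag{7}$$

The following estimate is a version, for variable steps, of the expansion of $A_s^{1/2}e^{-tA}z$ used in [1].

**Proposition 2.3.** *Let $A_s\succeq0$, $z\ne0$ and $d=d(z)<\infty$. For every nonnegative sequence $\{u_j\}$ with sufficiently small sum $\tau$, the vector $y=\prod_j(I-u_jA)^{-1}z$ satisfies*
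$$\|y-z\|\le C\tau,\qquad c\tau^{2d}\le q(y)\le C\tau^{2d},$$
*with constants depending only on $A$ and $z$.*

*Proof.* Let $h_i$ be the sum of all monomials of degree $i$ in the $u_j$. The multinomial theorem gives $\tau^i/i!\le h_i\le\tau^i$. For $\tau\|A\|\le1/2$ we therefore have the convergent expansion $y=\sum_{i\ge0}h_iA^iz$, which gives the first bound. The second follows from $q(y)=\|A_s^{1/2}y\|^2$ and
$$A_s^{1/2}y=h_dA_s^{1/2}A^dz+O(\tau^{d+1}),\qquad A_s^{1/2}A^dz\ne0. \qquad\square$$

**Proposition 2.4.** *Let $A_s\succeq0$, $1\le m<\infty$ and $\zeta=1/(2m-1)$. Some run stalls if and only if*
$$\sum_{j\ge k}\sqrt{\eta_j}=O(k^{-\zeta}). \tag{8}$$

*Proof.* Suppose that a run stalls. By Proposition 2.2 and (7), $r_k^TPr_k$ decreases by at least $ct_k>0$ for large $k$. Hence $\tau_k=\sum_{j\ge k}t_j$ is finite, and $r_k$ converges to some $z\ne0$. For large $k$ we have $r_k=\prod_{j\ge k}(I-t_jA)^{-1}z$. Since $d(z)\le m$, Proposition 2.3 and (6) give
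$$\tau_k-\tau_{k+1}=t_k\ge c(\tau_k^{2m}+\sqrt{\eta_k}).$$
By convexity,
$$\tau_{k+1}^{1-2m}-\tau_k^{1-2m}\ge(2m-1)\tau_k^{-2m}t_k\ge c.$$
Thus $\tau_k=O(k^{-\zeta})$. Since $\sum_{j\ge k}\sqrt{\eta_j}\le C\tau_k$, condition (8) holds.

Conversely, assume (8). We construct a run backwards from its limit. Fix a unit vector $z$ with $d(z)=m$. By Remark 2.2 we may work with the tolerances $\varepsilon^{4m}\eta_k$, where $\varepsilon>0$ is small. The constants below do not depend on $\varepsilon$. Put
$$\omega_k=(k+1)^{-1-\zeta}+\sqrt{\eta_k},\qquad \mathcal K=\{t\in\ell^1:0\le t_k\le\varepsilon\omega_k\text{ for all }k\}.$$
The set $\mathcal K$ is convex and compact. For $t\in\mathcal K$, condition (8) gives $\tau_k:=\sum_{j\ge k}t_j\le C\varepsilon(k+1)^{-\zeta}$. Define
$$r_k(t)=\prod_{j\ge k}(I-t_jA)^{-1}z,\qquad \alpha_{k+1}(t)=\frac{q(r_k(t))}{\|r_k(t)\|^2},$$
and keep the given $\alpha_0$. Let $L_k(t)$ be obtained from (4) with these quantities and the tolerances $\varepsilon^{4m}\eta_k$.

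For small $\varepsilon$, Proposition 2.3 gives $\|r_k(t)-z\|\le1/2$. Using also $2m\zeta=1+\zeta$ and $2m\ge2$, we obtain
$$0<L_k(t)\le C\big(\tau_k^{2m}+\varepsilon^{2m}\sqrt{\eta_k}\big)\le C\varepsilon^{2m}\omega_k\le\varepsilon\omega_k.$$
So $t\mapsto\{L_k(t)\}$ maps $\mathcal K$ into itself. Each coordinate is continuous, because the products converge uniformly on $\mathcal K$. By domination, the map is continuous in $\ell^1$. Schauder's theorem gives $t\in\mathcal K$ with $t_k=L_k(t)$ for all $k$.

For this $t$ we have $\tau_k>0$, hence $q(r_k)>0$, and $r_{k+1}=r_k-t_kAr_k$. Also $\alpha_kL_k\le C\varepsilon\le\lambda_*$. By Proposition 2.1(b), the sequence is a run. It stalls because $r_k\to z$. $\square$

We now turn to an indefinite $A_s$, meaning that it has eigenvalues of both signs. The first half of the next proof is the nonstrict form of Finsler's lemma (see [13]), which we include for convenience.

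**Proposition 2.5.** *Let $A_s$ be indefinite and $0<\sigma\le1$. Either there is $\mu\in\mathbb R$ such that*
$$\sigma p(r)-a(r)+\mu q(r)\ge0\quad\text{for all }r\in\mathbb R^n, \tag{9}$$
*or there is $z$ with $q(z)=0$ and $0<\sigma p(z)<a(z)$.*

*Proof.* Put $Q=\sigma p-a$, and suppose first that $Q\ge0$ on the cone $\{q=0\}$. If $q(u)=1$ and $q(v)=-1$, the polynomial $q(u+\xi v)$ has roots $\xi_1>0>\xi_2$ with $\xi_1\xi_2=-1$. Therefore
$$0\le\frac{Q(u+\xi_1v)}{\xi_1}+\frac{Q(u+\xi_2v)}{|\xi_2|}=(\xi_1+|\xi_2|)\big(Q(u)+Q(v)\big).$$
Any $\mu$ between $\sup_u(-Q(u))$ and $\inf_vQ(v)$ satisfies (9).

Otherwise the cone contains $z_0$ with $\sigma p(z_0)<a(z_0)$. It also contains $z_1$ with $p(z_1)>0$. To see this, take eigenvectors $u,v$ of $A_s$ with eigenvalues $h_+>0>h_-$, scaled so that $q(u)=1=-q(v)$. Then $q(u\pm v)=0$ and $p(u+v)+p(u-v)=4(h_+-h_-)>0$.

If $n=2$, the Cayley–Hamilton theorem gives $p(r)-a(r)=-\det(A)\|r\|^2$ on the cone. We can then take $z=z_0$ if $\det A<0$, and $z=z_1$ if $\det A>0$.

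If $n\ge3$, the set of lines in the cone is connected. For nonsingular $A_s$ it is homeomorphic to $(S^{i-1}\times S^{j-1})/\{\pm1\}$ with $i+j=n$. For singular $A_s$, each of its lines is joined to a fixed line of $\ker A_s$ inside their span. On this set the continuous function $\sigma p/a$ takes a value below $1$ and a value above $0$. Hence it takes a value in $(0,1)$. $\square$

Near the cone $\{q=0\}$ we use two functions that a small step changes only to second order:
$$V(r)=\|r\|^2-\frac{q(r)^2}{p(r)},\qquad \pi(r)=r-\frac{q(r)}{p(r)}Ar.$$
Let $r$ range over a bounded set on which $p\ge c$, and let $r'=r-tAr$ with $|t|$ small. From (3) and $1/p(r')=1/p(r)+O(t)$ we obtain, with the forms evaluated at $r$,
$$V(r')=V(r)-t^2(p-a)+O\big(|t|(|t|+|q|)^2\big),\qquad \pi(r')=\pi(r)+O(t^2+q^2). \tag{10}$$

**Proposition 2.6.** *If (9) holds for $\sigma=\sigma_{min}$ and some $\mu$, then every run converges.*

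*Proof.* Suppose that a run stalls, and consider only large $k$. Since $q_k\to0$, $a_k\ge c$ and $\sigma<1$, inequality (9) gives $p_k-a_k\ge c$. By (6), $|q_k|\le C|t_k|$, so (10) gives $V(r_{k+1})\le V(r_k)-ct_k^2$. As $V(r_k)$ is bounded,
$$\sum t_k^2<\infty,\qquad \sum q_k^2<\infty.$$

By (3), $-s_kq_{k+1}=g_k(|t_k|)$, where $g_k(u)=p_ku-s_ke_ku^2-|q_k|$. The functions $g_k$ are strictly increasing on a fixed interval $[0,u_0]$, and $|t_k|>\sigma L_k>2\sigma|q_k|/D_k$. Hence
$$-s_kq_{k+1}>|q_k|\left(\frac{2\sigma p_k}{D_k}-1-\frac{4\sigma^2e_kq_k}{D_k^2}\right). \tag{11}$$
In particular, $q_k=0$ implies $q_{k+1}\ne0$. So $\alpha_k$ equals $|\beta_{k-1}|$ or $|\beta_{k-2}|$, and $\sum\alpha_k^2<\infty$.

Now insert (9) and $1/D_k=1/a_k+O(\alpha_k^2)$ in (11). With $w_k=2\mu/a_k+4\sigma^2e_k/a_k^2$, we get
$$-s_kq_{k+1}>|q_k|\,(1-w_kq_k-C\alpha_k^2). \tag{12}$$
The factor in parentheses tends to $1$. Thus the $q_k$ are eventually nonzero and alternate in sign, and the left side of (12) is $|q_{k+1}|$.

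It remains to control the term $w_kq_k$, which need not be absolutely summable. By (12), $|q_k|-|q_{k+1}|\le C(q_k^2+\alpha_k^2)$. So the decreases of the bounded sequence $|q_k|$ are summable, and therefore so are its increases. Since the signs alternate, $\sum|q_k+q_{k+1}|<\infty$. Moreover, $w_k$ is a smooth function of $r_k\neq0$, so $|w_{k+1}-w_k|\le C|t_k|$. It follows that
$$|w_kq_k+w_{k+1}q_{k+1}|\le C\big(|q_k+q_{k+1}|+|t_k|\,|q_{k+1}|\big),$$
and the right side is summable. Grouping terms in pairs, we see that the partial sums of $\sum w_kq_k$ are bounded.

Taking logarithms in (12) gives
$$\log|q_{k+1}|\ge\log|q_k|-w_kq_k-C(q_k^2+\alpha_k^2).$$
Hence $\log|q_k|$ is bounded below, which contradicts $q_k\to0$. $\square$

**Proposition 2.7.** *Suppose that $q(z)=0$ and $0<\vartheta p(z)<a(z)$ for some $z$ and some $\vartheta\in(\sigma_{min},1]$. Then there is a nonempty open set of initial guesses from each of which some run stalls. If $\vartheta=1$, every run from that set stalls.*

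*Proof.* Let $\|z\|=1$. By Remark 2.2, it suffices to treat, for some small $\varepsilon>0$, the case
$$\sum\eta_k\le\varepsilon^2,\qquad \|r_0-z\|<\varepsilon,\qquad q_0\ne0.$$
These $r_0$ form a nonempty open set, because $p(z)>0$ implies $A_s\ne0$.

Let $U$ be the closed ball with center $z$ and small radius $\rho<1/2$, and let $\varepsilon\le\rho$. Whenever $k\ge1$ and $\alpha_kL_k\le\lambda_*$, choose the step so that $\vartheta_k:=|t_k|/L_k\in(\sigma_{min},\vartheta]$. By Proposition 2.1 this is possible, and for $\vartheta=1$ it is automatic. We show by induction that the residuals stay in $U$.

Assume $r_0,\dots,r_k\in U$, and let $1\le j\le k$. Since $q_0\ne0$, we have $\alpha_j=|\beta_i|$ for some $i<j$. Thus $\alpha_j\le C\rho$ and $L_j\le C\rho$, so $\alpha_jL_j\le\lambda_*$ for small $\rho$. Furthermore,
$$D_j=a(z)+O(\rho),\qquad 0\le L_j-2|q_j|/D_j\le\sqrt{\eta_j/D_j}.$$
Hence (3) gives
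$$q_{j+1}=\left(1-2\vartheta_j\frac{p(z)}{a(z)}+O(\rho)\right)q_j+O(\sqrt{\eta_j}).$$
The numbers $1-2\vartheta_jp(z)/a(z)$ lie in a fixed compact subset of $(-1,1)$. We can therefore fix $\rho$ so that $p\ge c$ on $U$ and
$$|q_{j+1}|\le\kappa|q_j|+C\sqrt{\eta_j},\qquad\text{with }\kappa<1.$$

By (5), $|q_0|,|t_0|,|q_1|\le C\varepsilon$. Minkowski's inequality and (5) now give $\sum_{j\le k}(q_j^2+t_j^2)\le C\varepsilon^2$, with $C$ independent of $k$ and $\varepsilon$. By (10), $\|\pi(r_k)-\pi(r_0)\|\le C\varepsilon^2$. Also $\|r_j-\pi(r_j)\|\le C\varepsilon$ for $j\le k$, and $\|r_{k+1}-r_k\|\le C\varepsilon$. Therefore $\|r_{k+1}-z\|\le C\varepsilon\le\rho$ if $\varepsilon$ is small. This completes the induction. Since $0\notin U$, the run stalls. $\square$

We can now state the main result.

**Theorem 2.1.** *Let $A$ be nonsingular and let the tolerances satisfy (2). Every run of Algorithm 2.1 converges to the solution of (1) if and only if one of the following holds.*

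*(a) $A_s$ is definite.*

*(b) $A_s$ is semidefinite and singular, $A$ has no eigenvalue on the imaginary axis, and its index $m$ satisfies*
$$\sup_{k\ge1}\ k^{1/(2m-1)}\sum_{j\ge k}\sqrt{\eta_j}=\infty. \tag{13}$$
*This includes the case in which the series diverges.*

*(c) $A_s$ is indefinite and, for some $\mu\in\mathbb R$,*
$$\sigma_{min}(A^2)_s-(1-\sigma_{min})A^TA+\mu A_s\succeq0. \tag{14}$$

*Proof.* If $A_s$ is definite, $\beta_k$ cannot tend to zero, so no run stalls by Proposition 2.2. This is the case proved in [9].

Let $A_s$ be semidefinite and singular, say $A_s\succeq0$. If $A$ has an imaginary eigenvalue, choose $r_0\neq0$ with $d(r_0)=\infty$. All residuals then lie in $\ker A_s$, and by (3) their norms never decrease. Otherwise $1\le m<\infty$, and Proposition 2.4 applies, since (13) is the negation of (8).

Finally, let $A_s$ be indefinite. Condition (14) is (9) with $\sigma=\sigma_{min}$, so it is sufficient by Proposition 2.6. If it fails, Proposition 2.5 gives $z$ with $q(z)=0$ and $0<\sigma_{min}p(z)<a(z)$. Proposition 2.7, with $\vartheta$ slightly larger than $\sigma_{min}$, then provides a stalled run. $\square$

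**Remark 2.3.** For $\eta_k=\eta_0(k+1)^{-\nu}$ with $\nu>1$, condition (13) holds exactly when $\nu<4m/(2m-1)$. For $m=1$, the tail expression in (13) has the form familiar from Hille's oscillation criteria [7].

We next estimate the speed of convergence in case (b). For the rest of the section $A_s\succeq0$, $1\le m<\infty$, and
$$\theta=\frac{2m-1}{4m}.$$
The following two propositions hold for any positive tolerances, with constants independent of the tolerances and of the run. The first adapts the inductive argument behind van der Corput's lemma [15, Chapter VIII].

**Proposition 2.8.** *There are $\bar\tau,C>0$ with the following property. Let $0<\delta\le1$, and let $J$ be a finite interval of iteration indices $j\ge m$ such that $\delta_j\ge\delta$ on $J$ and $\sum_{j\in J}t_j\le\bar\tau$. Then $|J|\le C\delta^{-\theta}$.*

*Proof.* Let $l=\min J$, and scale so that $\|r_l\|=1$. By compactness there is $c_0>0$, depending only on $A$, such that $\|A_s^{1/2}A^dr_l\|\ge2c_0$ for some $d\le m$. Let $v$ be the unit vector in the direction of $A_s^{1/2}A^dr_l$, and put $\psi_i(j)=v^TA_s^{1/2}A^ir_j$. Then
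$$\psi_i(j+1)-\psi_i(j)=-t_j\psi_{i+1}(j). \tag{15}$$
On $J$ we have $t_j>0$ and $\|r_j-r_l\|\le\exp(\bar\tau\|A\|)-1$. For small $\bar\tau$, therefore, $1/2\le\|r_j\|\le2$ and $\psi_d(j)\ge c_0$ on $J$.

Fix $\rho\in(0,1]$. Call a subinterval of $J$ *$i$-good* if $\psi_i$ has constant sign and $|\psi_i|\ge c_0\rho^{d-i}$ on it. Thus $J$ is $d$-good. On an $(i+1)$-good interval, $\psi_i$ is monotone by (15), so the indices with $|\psi_i|<c_0\rho^{d-i}$ form a subinterval. By (15) again, the steps over this subinterval, except the last one, add up to at most $2\rho$. Its removal leaves at most two $i$-good intervals.

After $d$ rounds we have removed fewer than $2^m$ subintervals. At every remaining index, $q_j\ge\psi_0(j)^2\ge c_0^2\rho^{2m}$. Hence
$$\sum_{j\in J:\ q_j<c_0^2\rho^{2m}}\min\{t_j,\rho\}\le3\cdot2^m\rho. \tag{16}$$

By (5), $t_j\ge c\min\{1,q_j+\sqrt\delta\}$ on $J$. Let $\rho_i=2^{-i}$, and let $N\ge0$ be the first index with $\rho_N^{2m}\le\sqrt\delta$. We count the elements of $J$ in three groups.

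- Those with $q_j\ge c_0^2$ have $t_j\ge c$, so there are at most $C$ of them.
- For $i<N$, those with $c_0^2\rho_{i+1}^{2m}\le q_j<c_0^2\rho_i^{2m}$ have $\min\{t_j,\rho_i\}\ge c\rho_i^{2m}$. By (16) there are at most $C\rho_i^{1-2m}$ of them.
- Those with $q_j<c_0^2\rho_N^{2m}$ have $t_j\ge c\sqrt\delta\ge c\rho_N^{2m}$. By (16) there are at most $C\rho_N^{1-2m}$ of them.

Summing the geometric series and using $\rho_N\ge\delta^{1/(4m)}/2$, we get $|J|\le C\rho_N^{1-2m}\le C\delta^{-\theta}$. $\square$

**Proposition 2.9.** *There are $\delta_*\in(0,1)$ and $c,C>0$ such that, if $m\le l\le k$ and $0<\delta\le\delta_j\le\delta_*$ for $l-1\le j<k$, then*
$$\|r_k\|\le C\exp\big(-c\,\delta^\theta(k-l)\big)\|r_l\|.$$

*Proof.* Let $l\le j<k$. By (5) and (7), there is $\varepsilon\in(0,1)$ such that $r_j^TPr_j$ decreases by at least $t_j\|r_j\|^2/2$ whenever $\beta_j<\varepsilon$ and $\delta_j\le\varepsilon^2$. Take $\phi$ and $\bar\delta$ from Proposition 2.1(c), let $\delta_*\le\min\{\varepsilon^2,\bar\delta\}$, and put
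$$W_j=\|r_j\|^2+\kappa\,r_j^TPr_j,\qquad \kappa=\frac{\phi}{2\|P\|}.$$

If $\beta_j<\varepsilon$, then
$$W_{j+1}-W_j\le(\delta_j-\kappa t_j/2)\|r_j\|^2\le-\kappa t_j\|r_j\|^2/4,$$
provided that $\delta_*$ is small, because $t_j\ge c\sqrt{\delta_j}$. If $\beta_j\ge\varepsilon$, then $W_{j+1}-W_j\le-\phi\|r_j\|^2/2$, while $t_j\le C$. In both cases $W_{j+1}\le\exp(-ct_j)W_j$.

By Proposition 2.8, any $\lfloor C\delta^{-\theta}\rfloor+1$ consecutive steps in this range add up to more than $\bar\tau$. So $\sum_{j=l}^{k-1}t_j\ge c\,\delta^\theta(k-l)-\bar\tau$. The result follows because $\|r_j\|^2\le W_j\le C\|r_j\|^2$. $\square$

Part (b) of the next theorem uses tolerances relative to the residual, as in [12], in place of a sequence fixed in advance.

**Theorem 2.2.** *Let $A_s$ be semidefinite, let $1\le m<\infty$, and put $\theta=(2m-1)/(4m)$.*

*(a) If $\eta_k=\eta_0(k+1)^{-\nu}$ with $1<\nu<1/\theta$, every infinite run satisfies $\|r_k\|=O(k^{-\nu/2})$.*

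*(b) There are $\delta_*,c,C>0$, independent of $x_0$, such that for $0<\delta\le\delta_*$ every run with $\eta_k=\delta\|r_k\|^2$ satisfies*
$$\|r_k\|\le C\exp(-c\,\delta^\theta k)\|r_0\|.$$
*The exponent $\theta$ cannot be decreased for any such matrix: there is an $x_0$, not a solution, from which every run has $\|r_k\|\ge\|r_0\|/2$ for all $k\le c\,\delta^{-\theta}$.*

*Proof.* (a) Let $k$ be large. The residuals are bounded, so $\delta_j\ge ck^{-\nu}$ for $j<k$. If $\delta_j\le\delta_*$ for all $j\in[k/2,k)$, Proposition 2.9 gives $\|r_k\|\le C\exp(-ck^{1-\nu\theta})\le Ck^{-\nu/2}$.

Otherwise let $i$ be the last index in $[k/2,k)$ with $\delta_i>\delta_*$, and put $l=\min\{i+2,k\}$. By Step 5,
$$\|r_l\|^2\le(\delta_*^{-1}+2)\eta_i\le Ck^{-\nu}.$$
Either $l=k$, or Proposition 2.9 gives $\|r_k\|\le C\|r_l\|$. This proves (a).

(b) The first $m$ iterations increase $\|r_k\|^2$ by a factor of at most $2^m$. The upper bound then follows from Proposition 2.9 with $l=m$.

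For the lower bound, take a unit vector $r_0$ with $d(r_0)=m$, and put $u_k=\sum_{j<k}|t_j|$. The coefficient of $A^i$ in the expansion of $\prod_{j<k}(I-t_jA)$ has modulus at most $u_k^i/i!$. Hence $\|r_k-r_0\|\le Cu_k$ and $|q_k|\le Cu_k^{2m}$ when $u_k\le1$. After decreasing $\delta_*$ if necessary, the inequality $u_k\le\delta^{1/(4m)}$ therefore implies $\|r_k\|\ge1/2$ and, by (5), $|t_k|\le C\sqrt\delta$. By induction that inequality holds for all $k\le c\,\delta^{1/(4m)-1/2}=c\,\delta^{-\theta}$. $\square$

## 3 Examples

We now evaluate the conditions of Theorem 2.1 on some families of matrices. All the conclusions are analytical.

Our first example is the saddle point matrix
$$A=\begin{pmatrix}M&B^T\\-B&0\end{pmatrix},$$
where $M_s\succ0$ and $B$ has full row rank. The kernel of $A_s$ consists of the vectors $z=(0,y)$, and $A_sAz=(M_sB^Ty,0)\ne0$ for $y\ne0$. Hence $m=1$. With $\eta_k=\eta_0(k+1)^{-\nu}$ and $\nu>1$, every run converges if and only if $\nu<4$, and then $\|r_k\|=O(k^{-\nu/2})$.

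Matrices of every finite index exist [1, Example 2.6]. Since $4m/(2m-1)$ decreases to $2$, the exponents that work for all semidefinite problems of finite index are exactly $1<\nu\le2$.

For our second example, let $A_s$ be indefinite, and write $K=A-A_s$ and $\sigma=\sigma_{min}$. Testing (14) on a unit eigenvector $v$ of $A_s$ with eigenvalue $h$ gives
$$(2\sigma-1)h^2-\|Kv\|^2+\mu h\ge0.$$
If $\sigma\le1/2$, the presence of eigenvalues of both signs forces $\mu=0$, and then $\sigma=1/2$ and $K=0$.

In the other direction, suppose that $A_s$ is nonsingular and
$$\|KA_s^{-1}\|\le2\sigma-1. \tag{17}$$
If $\|A_sr\|=1$, then $\|Kr\|\le2\sigma-1$, and so
$$\sigma p(r)-a(r)=2\sigma-1-2(1-\sigma)(Kr)^TA_sr-\|Kr\|^2\ge0.$$
Thus (14) holds with $\mu=0$. In particular, *for a nonsingular symmetric indefinite matrix, every run converges if and only if $\sigma_{min}\ge1/2$*. Ordinary halving of the step is exactly the borderline case, and it converges.

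The constant in (17) is sharp. Indeed, the matrix
$$A=\begin{pmatrix}0&1+\xi\\1-\xi&0\end{pmatrix},\qquad 0\le\xi<1,$$
has $\|KA_s^{-1}\|=\xi$, and at $z=(0,1)^T$ it has $q=0$ and $a/p=(1+\xi)/2$. So (14) fails when $\xi>2\sigma-1$.

For a general nonsingular $A$ with indefinite $A_s$, Proposition 2.5 and compactness show that (14) is feasible for some $\sigma_{min}<1$ exactly when $r^TA^2r>0$ for all $r\ne0$ with $r^TAr=0$. If instead $r^TA^2r<0$ for one such $r$, Propositions 2.5 and 2.7 apply with $\sigma=\vartheta=1$. Then, for any parameters, there is a nonempty open set of initial guesses from which every backtracking rule stalls.

Finally, consider the parameters used in [9], namely $\sigma_{min}=0.1$ and $\eta_k=10^4(1-10^{-6})^k$. Geometric tolerances violate (13), and $\sigma_{min}<1/2$ rules out case (c). With these parameters and arbitrary choices in Step 6, convergence is therefore guaranteed only when $A_s$ is definite. With $\sigma_{min}=1/2$ and $\eta_k=\eta_0(k+1)^{-2}$, it is also guaranteed for every nonsingular symmetric matrix, and for every matrix with semidefinite symmetric part and no eigenvalue on the imaginary axis.

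## 4 Conclusions

For nonsingular matrices, we have replaced the sufficient condition of La Cruz and Raydan by a necessary and sufficient condition for all runs of their scheme to converge, with the scheme continued at exact breakdowns. A singular semidefinite symmetric part requires a finite hypocoercivity index and tolerances that decay slowly enough for that index. An indefinite symmetric part requires the matrix inequality (14). In the singular semidefinite case of finite index, the index also gives the sharp dependence of the uniform linear rate on a small relative tolerance.

The necessity statements allow every choice permitted in Step 6, so a particular backtracking rule may succeed on further matrices. We have not proved a rate of convergence in the indefinite case.
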